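\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\pagestyle{headings}
\mainmatter
\title{Multi-task and Lifelong Learning with Unknown Gaussian Kernels in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the computational cost of learning classification tasks that share an unknown kernel.
Existing generalization bounds say that the price of not knowing the kernel disappears as tasks accumulate, but they presuppose a search over the kernel family.
For Gaussian kernels with a learned covariance matrix we show that this search is NP-hard, and also that it is unnecessary.
For every fixed margin $\gamma$ we give a polynomial-time algorithm whose expected average error on $n$ tasks in $\RR^\ell$, with $m$ examples each, is at most $(\lceil1/\gamma^2\rceil+\poly(\ell)/n)/m$, provided that some Gaussian kernel separates all the tasks with margin $\gamma$.
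The input distributions and the covariance are arbitrary.
As $n$ grows, the bound matches, up to rounding, that of an SVM which is given the kernel.
The result extends to lifelong learning, to random label noise, and to radial kernels whose profile is unknown as well.
For Gaussian kernels the degree of the polynomial is $\tilde O(\gamma^{-4})$.
We prove that statistical query learners need degree $\Omega(\gamma^{-3})$, whereas $\tilde O(\gamma^{-2})$ is enough for a single task with plentiful data.
\end{abstract}

\section{Introduction}

A good kernel makes classification cheap.
If it separates a task with margin $\gamma$, then an SVM trained on $m$ examples has expected error at most $1/(\gamma^2(m+1))$, whatever the dimension of the inputs~\cite{Vapnik}.
Usually, however, one knows only a large family in which a good kernel should lie, and choosing among its members can take far more data than training the classifier.

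Transfer learning offers a way to pay for this choice only once.
A multi-task learner receives several tasks together and is evaluated on those same tasks.
A lifelong learner is evaluated on a task that arrives later.
Pentina and Ben-David~\cite{PB} analyzed both scenarios for tasks that share a kernel.
For $n$ tasks and a family of pseudodimension $d_\phi$, they bound the multi-task estimation error by $\tilde O(\sqrt{(1/\gamma^2+d_\phi/n)/m})$.
With enough tasks, the family therefore drops out of the bound.

To use this guarantee one has to minimize the empirical margin error over the family.
The main nonlinear example in~\cite{PB,SB} is the family of Gaussian kernels on $\RR^\ell$ with a learned covariance matrix, for which this is a non-convex problem in $\ell(\ell+1)/2$ variables.
This leaves open whether an efficient learner can obtain the promised benefit.

In this work we show that it can, for every fixed margin.
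Suppose that one unknown Gaussian kernel separates all the tasks with margin $\gamma$.
Our algorithm runs in polynomial time and has expected average error at most
\begin{equation}
\frac1m\left(\Big\lceil\frac1{\gamma^2}\Big\rceil+\frac{\ell^{\,O(\gamma^{-4}\log(2/\gamma))}}{n}\right).
\label{eq:intro}
\end{equation}
Every task may have its own arbitrary input distribution, and we assume nothing about the rank, norm or condition number of the covariance.

The algorithm never finds a kernel.
Put $k=\lceil1/\gamma^2\rceil$.
The margin forces the labels of any $k+1$ examples of a task to correlate positively with the off-diagonal part of their Gram matrix.
After the kernel is approximated by a rational function and the denominators are cleared, this condition becomes a linear inequality in a long vector of unknowns, which is the same for all tasks.
A solution of these inequalities need not correspond to any kernel.
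It must, however, rule out at least one labeling of every $k+1$ points.
It thus defines a class of VC-dimension at most $k$, and this is all that prediction requires.

We also show that the restrictions in this result are needed.
Finding a good Gaussian kernel is NP-hard, even if the margin may shrink by any constant factor.
For statistical query learners, an arbitrarily small constant fraction of margin errors rules out polynomial complexity.
Even without such errors, the exponent of $\ell$ must be $\Omega(\gamma^{-3})$ for them.
This exceeds the exponent $\tilde O(\gamma^{-2})$ that suffices for learning one task from many examples, so transfer carries a computational price of its own.

\subsection{Related previous work}

\noindent\textbf{Multi-task and Lifelong Learning.}
The statistical framework is due to Baxter~\cite{Baxter}, and~\cite{PB} developed it for kernels.
Aliakbarpour et al.~\cite{Aliakbarpour} and Alon et al.~\cite{Alon} showed that small non-realizable subsets make it possible to learn a representation from very few examples per task.
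The learners they use for this purpose minimize an empirical error over the class of representations.
Efficient algorithms are known for shared linear representations under assumptions on the input distributions~\cite{BBV,TJJ}.

\noindent\textbf{Kernel Learning.}
Srebro and Ben-David~\cite{SB} introduced the pseudodimension of a kernel family and bounded it for Gaussian kernels.
Combinations of finitely many given kernels can be learned by convex optimization~\cite{Lanckriet}.
Kothari and Livni~\cite{KL} compete efficiently with all kernels that depend only on Euclidean norms and inner products, so the metric is fixed in their setting.
When the metric is learned, practical methods rely on local updates~\cite{Chapelle,RFM}, and Chen et al.~\cite{Chen} describe the global minimizers of the corresponding regression objective.
We know of no earlier polynomial-time distribution-free guarantee for Gaussian kernels with an arbitrary unknown covariance, even at constant margin.

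\noindent\textbf{Techniques.}
Our linear inequality is a form of kernel-target alignment~\cite{Alignment}.
Clearing the denominators of rational approximations is an idea of Beigel et al.~\cite{BRS}, used for learning by Klivans et al.~\cite{KOS}.
Linearizing a constraint that holds for a group of examples follows Arora and Ge~\cite{AG}.
Learning a forbidden label pattern and then applying the one-inclusion predictor~\cite{HLW} comes from the theory of universal learning~\cite{Universal}.
What we add is that alignment lets a single convex program find such patterns for all tasks at once.

Our main lower bound uses the hidden-direction method of Diakonikolas et al.~\cite{DKS}, with interlaced supports for the two classes as in~\cite{Bubeck,Tiegel}.
Applied directly, these constructions give the exponent $\gamma^{-2}$.
We obtain $\gamma^{-3}$ by letting each task use only a small part of the support.
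The bound for margin errors adapts a construction of Daniely~\cite{Daniely}.

Section~\ref{sec:prel} introduces the setting, the linearization, and the kernel families to which it applies.
Sections~\ref{sec:mt} and~\ref{sec:ll} give the multi-task and lifelong algorithms.
Section~\ref{sec:lim} contains the lower bounds, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prel}
\subsection{Formal Setup}

Let $X$ be the input space, $Y=\{-1,1\}$ and $Z=X\times Y$.
A task is a distribution $P$ over $Z$, and $er_P(h)$ is the probability that a classifier $h$ mislabels an example drawn from $P$.
All kernels are scaled so that $K(x,x)\le1$.
For a kernel $K$ with feature map $\phi$ we write
\[
\mathcal F_K=\{x\mapsto\ip{w}{\phi(x)}:\|w\|\le1\}.
\]
A collection of examples \emph{has margin $\gamma$ under $K$} if some $h\in\mathcal F_K$ satisfies $yh(x)\ge\gamma$ on all of them.
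A task has margin $\gamma$ under $K$ if some $h\in\mathcal F_K$ satisfies this inequality almost surely.

The learner knows $\gamma\in(0,1]$ and a family of kernels $\mathcal K$.
In the multi-task scenario it receives $m$ independent examples from each of the tasks $P_1,\dots,P_n$, all of which have margin $\gamma$ under the same unknown $K\in\mathcal K$.
In the lifelong scenario the tasks are drawn independently from an environment $Q$.
We say that $Q$ has margin $\gamma$ under $K$ if almost every task drawn from it does.
Expected errors are taken over all the data and over the learner's random choices.

In statements about running time, inputs are rational vectors described by at most $L$ bits.
We use throughout the abbreviations
\[
k=\lceil1/\gamma^2\rceil,\qquad M=k+1,\qquad T=\binom M2 .
\]

\subsection{Rational representations and Filters}

The following property of a kernel family takes the place of finite pseudodimension in our analysis.

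\begin{definition}
A map $\Psi:X\times X\to\RR^r$ is a $\delta$-rational representation of $\mathcal K$ if for every $K\in\mathcal K$ there are $p,q\in\RR^r$ such that, for all $x,x'\in X$,
\[
\ip{q}{\Psi(x,x')}>0\qquad\text{and}\qquad
\left|K(x,x')-\frac{\ip{p}{\Psi(x,x')}}{\ip{q}{\Psi(x,x')}}\right|\le\delta .
\]
\end{definition}

Fix such a representation with $\delta=1/(2k^2)$.
We assume that on rational inputs its values are rational and computable in time $\poly(r,L)$.
To a tuple $z=((x_1,y_1),\dots,(x_M,y_M))$ we assign the vector
\begin{equation}
\Phi(z)=(y_ay_b)_{a<b}\ \otimes\ \bigotimes_{a<b}\Psi(x_a,x_b)\ \in\RR^R,\qquad R=Tr^T .
\label{eq:Phi}
\end{equation}

\begin{definition}
A filter is a vector $\Lambda\in\RR^R$.
It accepts $z\in Z^M$ if $\ip{\Lambda}{\Phi(z)}>0$.
For $\mathbf x\in X^m$, the set $\mathcal C_\Lambda(\mathbf x)$ consists of all $\mathbf y\in Y^m$ such that $\Lambda$ accepts $((x_{j_1},y_{j_1}),\dots,(x_{j_M},y_{j_M}))$ for every ordered choice of distinct positions $j_1,\dots,j_M$.
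\end{definition}

We first show that a single filter accepts everything that a given kernel can separate.

\begin{lemma}
For every $K\in\mathcal K$ there is a filter that accepts all $z\in Z^M$ having margin $\gamma$ under $K$.
\label{lem:complete}
\end{lemma}
\begin{proof}
If $z$ has margin $\gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}
\gamma^2M^2\le\Big\|\sum_{a=1}^My_a\phi(x_a)\Big\|^2\le M+2\sum_{a<b}y_ay_bK(x_a,x_b).
\label{eq:align}
\end{equation}
Since $\gamma^2\ge1/k$ and $M=k+1$, the last sum is at least $M/(2k)$.
Let $p,q$ represent $K$, and put $p_{ab}=\ip{p}{\Psi(x_a,x_b)}$ and $q_{ab}=\ip{q}{\Psi(x_a,x_b)}$.
Replacing each $K(x_a,x_b)$ by $p_{ab}/q_{ab}$ changes the sum by at most $T\delta=M/(4k)$, so it stays positive.
Multiplying by the product of all the $q_{ab}$, we obtain
\[
\sum_{a<b}y_ay_b\,p_{ab}\prod_{\substack{a'<b'\\(a',b')\ne(a,b)}}q_{a'b'}>0 .
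\]
The left-hand side is linear in each of the $T+1$ tensor factors in~\eqref{eq:Phi}.
It therefore equals $\ip{\Lambda}{\Phi(z)}$ for a vector $\Lambda$ that depends only on $p$ and $q$.
\qed
\end{proof}

The space of filters is much larger than the kernel family.
Nevertheless, each individual filter leaves a task very little freedom.

\begin{lemma}
For every $\Lambda\in\RR^R$ and $\mathbf x\in X^m$:
\begin{enumerate}
\item The set $\mathcal C_\Lambda(\mathbf x)$ has VC-dimension at most $k$ and at most $(m+1)^k$ elements.
\item There is a deterministic rule that guesses $y_j$ from $\Lambda$, $\mathbf x$, $j$ and the labels at the other positions, and that errs for at most $k$ values of $j$ whenever $\mathbf y\in\mathcal C_\Lambda(\mathbf x)$.
\end{enumerate}
The set can be listed, and the rule evaluated, in time polynomial in $(m+1)^k$, $R$, $L$ and the description length of $\Lambda$.
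\label{lem:sound}
\end{lemma}
\begin{proof}
For fixed $x_1,\dots,x_M$, the sum of $\Phi(z)$ over all $2^M$ labelings is zero, because each product $y_ay_b$ sums to zero.
Hence $\Lambda$ rejects at least one labeling, and no $M$ positions are shattered.
Sauer's lemma gives the bound on the size.

Every prefix of a member of $\mathcal C_\Lambda(\mathbf x)$ belongs to the set defined by the corresponding prefix of $\mathbf x$.
We can thus list $\mathcal C_\Lambda(\mathbf x)$ by adding one position at a time.
Each stage examines at most $2(m+1)^k$ candidates, and each candidate needs at most $m^M$ tests.

For the second claim we use the following theorem of Haussler et al.~\cite{HLW}.
If $\mathcal C\subseteq Y^m$ has VC-dimension at most $k$, then the graph joining members of $\mathcal C$ that differ in exactly one position has an orientation with all out-degrees at most $k$, and one can be found in time $\poly(|\mathcal C|,m)$.
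Compute such an orientation for $\mathcal C_\Lambda(\mathbf x)$, without reference to $j$ or the labels.
If the known labels have exactly one completion in the set, follow it.
If they have two, follow the head of the edge between them.
If they have none, guess $+1$.
For $\mathbf y\in\mathcal C_\Lambda(\mathbf x)$, each error corresponds to a different edge leaving $\mathbf y$.
\qed
\end{proof}

We select a filter by minimizing its norm.
Let $V\subset\RR^R$ be a finite set such that some vector has positive inner product with all its elements, and define
\begin{equation}
\Lambda(V)=\arg\min\{\|\Lambda\|^2:\ip{\Lambda}{v}\ge1\text{ for all }v\in V\}.
\label{eq:QP}
\end{equation}
This convex quadratic program has a unique solution, which for rational data can be computed exactly in polynomial time~\cite{KTK}.
The filter \emph{fitted} to a collection of training sets is $\Lambda(V)$, where $V$ consists of the vectors $\Phi(z)$ for all ordered $M$-tuples $z$ taken from distinct positions of one and the same training set.
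By Lemma~\ref{lem:complete}, it exists whenever all the training sets have margin $\gamma$ under a common $K\in\mathcal K$.
We will need the usual property of support vectors.

\begin{lemma}
There is $V_0\subseteq V$ with $|V_0|\le R$ such that $\Lambda(V')=\Lambda(V)$ whenever $V_0\subseteq V'\subseteq V$.
\label{lem:support}
\end{lemma}
\begin{proof}
A feasible vector solves~\eqref{eq:QP} if and only if it is a nonnegative combination of vectors $v$ whose constraints are tight.
By Carath\'eodory's theorem for cones, $\Lambda(V)$ is such a combination of at most $R$ vectors.
Let $V_0$ consist of them.
The same combination certifies optimality for $V'$.
\qed
\end{proof}

\subsection{Rational representations of various families of kernels}

Combinations of base kernels $K_1,\dots,K_N$ are represented exactly by $\Psi=(1,K_1,\dots,K_N)$.
Our interest is in families with a learned metric.
For a positive semidefinite $\ell\times\ell$ matrix $A$, write $\|v\|_A^2=v^\top Av$.
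We consider:
\begin{itemize}
\item the Gaussian family $\mathcal G_\ell$ of all kernels $K_A(x,x')=\exp(-\|x-x'\|_A^2)$;
\item the radial family $\mathcal R_\ell$ of all kernels $\int K_{\lambda A}\,d\mu(\lambda)$, where both $A$ and the probability measure $\mu$ on $[0,\infty)$ are arbitrary.
\end{itemize}
By Schoenberg's theorem~\cite{Schoenberg}, the second family covers every continuous normalized radial profile that is positive definite in all dimensions.
It includes the Laplace, Mat\'ern and rational quadratic kernels.

\begin{lemma}
Let $\delta\in(0,1)$, and let $\Psi(x,x')$ list the monomials of degree at most $D$ in the coordinates of $x-x'$, so that $r\le(\ell+1)^D$.
Then $\Psi$ is a $\delta$-rational representation of $\mathcal G_\ell$ for $D=2\lceil\log_2(1/\delta)\rceil$, and of $\mathcal R_\ell$ for $D=2\lceil2/\delta\rceil\lceil\log_2(2/\delta)\rceil$.
\label{lem:families}
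\end{lemma}
\begin{proof}
Let $S_\kappa(t)=\sum_{i\le\kappa}t^i/i!$.
We use a classical estimate~\cite{CMV}: for all $t\ge0$,
\begin{equation}
0\le\frac1{S_\kappa(t)}-e^{-t}=\frac{e^t-S_\kappa(t)}{e^tS_\kappa(t)}\le2^{-\kappa}.
\label{eq:CMV}
\end{equation}
To verify it, compare the coefficients of $t^j/j!$.
In the numerator they are $0$ for $j\le\kappa$ and $1$ for $j>\kappa$.
In the denominator they are $\sum_{i\le\kappa}\binom ji$, which is at least $2^\kappa$ for $j>\kappa$.
Since $S_\kappa(\|x-x'\|_A^2)$ is a positive polynomial of degree at most $2\kappa$ in $x-x'$, the first claim follows.

For the second claim, let $\lambda(u)$, $u\in(0,1)$, be the quantile function of $\mu$, and let $J=\lceil2/\delta\rceil$.
For every $t\ge0$ the function $u\mapsto e^{-\lambda(u)t}$ is monotone with values in $[0,1]$.
Its integral is therefore within $1/J$ of its average over the points $(j-1/2)/J$, $j=1,\dots,J$.
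Apply~\eqref{eq:CMV} with $\kappa=\lceil\log_2(2/\delta)\rceil$ to each of these $J$ terms, and bring them to a common denominator.
\qed
\end{proof}

The estimate~\eqref{eq:CMV} holds on the whole half-line, where no polynomial approximates $e^{-t}$ well.
This is why we need no bound on $A$ or on the inputs.

\section{Multi-task Kernel Learning}
\label{sec:mt}

The algorithm builds the classifier $\hat h_i$ for task $i$ as follows.
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,m\}$ and delete the $j$-th example of task $i$.
\item Fit a filter $\Lambda^{ij}$ to the $n$ training sets, with that one example removed.
\item To classify a point $x$, put it in the vacant position of task $i$ and apply the rule of Lemma~\ref{lem:sound} with the filter $\Lambda^{ij}$.
\end{enumerate}
We first state the guarantee for a general family.

\begin{theorem}
Let $\mathcal K$ have a $1/(2k^2)$-rational representation of dimension $r$, and let $R=Tr^T$.
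If $P_1,\dots,P_n$ have margin $\gamma$ under a common $K\in\mathcal K$, then
\begin{equation}
\E\,\frac1n\sum_{i=1}^ner_{P_i}(\hat h_i)\le\frac{k+MR/n}{m}.
\end{equation}
Training and prediction take time polynomial in $n$, $(m+1)^k$, $R$ and $L$.
\label{thm:mt}
\end{theorem}
\begin{proof}
Let $I_{ij}$ be the indicator that the classifier built by deleting example $(i,j)$ mislabels that example.
The deleted example has law $P_i$ and is independent of all the others.
The expectation to be bounded thus equals $\E\sum_{i,j}I_{ij}/(nm)$.
We show that $\sum_{i,j}I_{ij}\le nk+MR$ almost surely.

Let $\Lambda=\Lambda(V)$ be the filter fitted to all $nm$ examples, and take $V_0$ from Lemma~\ref{lem:support}.
For each vector of $V_0$, choose one tuple that produces it and mark the examples of that tuple.
At most $MR$ examples are marked.

If $(i,j)$ is unmarked, then deleting it keeps all of $V_0$, so $\Lambda^{ij}=\Lambda$.
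Putting $x_{ij}$ in the vacant position restores the full input sequence $\mathbf x_i$ of task $i$.
Hence all unmarked examples of task $i$ are classified by the rule of Lemma~\ref{lem:sound} for the same set $\mathcal C_\Lambda(\mathbf x_i)$.
This set contains the true labeling, because $\Lambda$ is feasible for~\eqref{eq:QP}.
So each task has at most $k$ errors on unmarked examples, which gives the claim.

Training solves $n$ programs of the form~\eqref{eq:QP}, each with $R$ variables and at most $nm^M$ constraints.
Lemma~\ref{lem:sound} bounds the cost of prediction.
\qed
\end{proof}

By Lemma~\ref{lem:families} with $\delta=1/(2k^2)$, we may take $D=O(\log 2k)$ for $\mathcal G_\ell$ and $D=O(k^2\log 2k)$ for $\mathcal R_\ell$.
Since $R\le T(\ell+1)^{DT}$ and $T\le k^2$, we arrive at our main result.

\begin{theorem}
Fix $\gamma\in(0,1]$.
There is a polynomial-time algorithm such that, for all $\ell\ge2$ and all tasks $P_1,\dots,P_n$ having margin $\gamma$ under a common kernel from $\mathcal G_\ell$,
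\[
\E\,\frac1n\sum_{i=1}^ner_{P_i}(\hat h_i)\le\frac{\lceil1/\gamma^2\rceil+\ell^{\,c(\gamma)}/n}{m},
\qquad c(\gamma)=O\big(\gamma^{-4}\log(2/\gamma)\big).
\]
Its running time is $\poly(n,L,(m+1)^k,\ell^{c(\gamma)})$.
The same holds for $\mathcal R_\ell$ with $c(\gamma)=O(\gamma^{-8}\log(2/\gamma))$.
\label{thm:main}
\end{theorem}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item Once $n\ge\ell^{c(\gamma)}$, error $\epsilon$ is reached with $\lceil(k+1)/\epsilon\rceil$ examples per task.
This number does not depend on the dimension, and the degree of the running time does not depend on $\epsilon$.
\item As $n\to\infty$ the bound tends to $\lceil1/\gamma^2\rceil/m$, to be compared with $1/(\gamma^2(m+1))$ for an SVM that is given the kernel.
The vanishing overhead established in~\cite{PB} is therefore attained by an efficient algorithm, with essentially the constant of the known-kernel bound.
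\item Compared with~\cite{PB}, we require zero margin error, we need more tasks, and we return no kernel.
Section~\ref{sec:lim} gives a lower bound for each of these three differences.
\end{enumerate}

\section{Lifelong Kernel Learning}
\label{sec:ll}

In the lifelong scenario the filter is the only thing that the learner keeps from past tasks.
It fits $\Lambda$ to $m$ examples from each of $n$ observed tasks.
Given $m-1$ examples of a new task and a test point, it inserts the test point at a uniformly random one of the $m$ positions and applies the rule of Lemma~\ref{lem:sound}.

\begin{theorem}
Let $\mathcal K$ and $R$ be as in Theorem~\ref{thm:mt}, and let $Q$ have margin $\gamma$ under some $K\in\mathcal K$.
Then the expected error on a new task is at most
\[
\frac km+\frac R{n+1}.
\]
The running time is polynomial in $n$, $(m+1)^k$, $R$ and $L$.
\label{thm:ll}
\end{theorem}
\begin{proof}
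Together with the test example, the new task gives a sequence $(\mathbf x,\mathbf y)$ of length $m$.
This sequence and the $n$ training sets are i.i.d., and the position of the test example is independent of all of them.

Fit a filter to all $n+1$ sequences, and call a sequence essential if deleting it changes that filter.
By Lemma~\ref{lem:support}, at most $R$ sequences are essential.
By symmetry, the new one is essential with probability at most $R/(n+1)$.
If it is not, then the learner's filter $\Lambda$ satisfies its constraints too, and so $\mathbf y\in\mathcal C_\Lambda(\mathbf x)$.
In that case the rule errs on at most $k$ of the $m$ equally likely positions.
\qed
\end{proof}

Next we allow noisy labels.
The program~\eqref{eq:QP} may then be infeasible, so we look for a filter through averages.
A \emph{statistical query} of tolerance $\tau$~\cite{Kearns} specifies a function with values in $[-1,1]$ and receives its expectation up to an error of at most $\tau$.
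It is known that halfspaces can be learned from such queries~\cite{BFKV,DV}.
Lemma~\ref{lem:sound} requires the output to be a single linear functional, and Appendix~\ref{ap:sq} gives a short proof of the version that we need.

\begin{lemma}
Let $v$ be a random vector in $\mathbb Z^R$ with $\|v\|\le2^{L'}$, such that $\ip{\Lambda^*}{v}>0$ almost surely for some $\Lambda^*$.
For every $\xi\in(0,1)$, a vector $\Lambda$ with $Pr\{\ip{\Lambda}{v}\le0\}\le\xi$ can be found in time $\poly(R,L',\log(1/\xi))$ using efficiently computable statistical queries of tolerance $\xi/(20R^3)$.
\label{lem:sq}
\end{lemma}

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:ll}, suppose that inputs have at most $L$ bits and that every observed label is flipped independently with a known probability $\eta<1/2$.
Put $\beta=1-2\eta$.
For every $\epsilon\in(0,1)$ there is a learner that uses $k+1$ examples from each of $n$ past tasks and
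\[
O\Big(\frac{k}{\beta^2\epsilon}\log\frac{2k}{\beta\epsilon}\Big)
\]
examples from a new task, and whose expected error on the clean labels of the new task is at most $\epsilon$.
Both $n$ and the running time are polynomial in $R$, $L$ and $(2k/(\beta\epsilon))^k$.
\label{thm:noise}
\end{theorem}
\begin{proof}
Let $m\ge M$ be the smallest integer with $(2m+1)^ke^{-\beta^2\epsilon m/16}\le\epsilon/4$.
It has the order stated in the theorem.
Put $\xi=\epsilon/(4(2m)^M)$.

Let $z$ consist of $M$ clean examples of a random task, and let $v$ be $\Phi(z)$ multiplied by the positive common denominator of its entries.
By Lemma~\ref{lem:complete}, we may apply Lemma~\ref{lem:sq} to $v$ with $L'=\poly(R,L)$.
Each query is a function $f$ of the inputs $\mathbf x\in X^M$ and their clean labels.
From the noisy labels $\tilde{\mathbf y}$ we compute
\[
\tilde f(\mathbf x,\tilde{\mathbf y})=\sum_{\mathbf c\in Y^M}f(\mathbf x,\mathbf c)\prod_{a=1}^M\frac{1+c_a\tilde y_a/\beta}{2}.
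\]
Given $z$, the noisy labels are independent with means $\beta y_a$, so $\E[\tilde f\mid z]=f(z)$.
Also $|\tilde f|\le\beta^{-M}$.
We answer each query by averaging $\tilde f$ over fresh tasks.
By Hoeffding's inequality, the stated number of tasks makes all the answers accurate with probability at least $1-\epsilon/4$.
Assume this event from now on.

For the new task, take $2m-1$ examples and insert the test point at a uniformly random position of the second half.
Let $(\mathbf x,\mathbf y)$ be the resulting clean sequence of length $2m$.
The learner picks the member of $\mathcal C_\Lambda(\mathbf x)$ that best fits the noisy labels of the first half, breaking ties lexicographically, and reads off its prediction.
If the set is empty, it predicts $+1$.
By a union bound over tuples, $\mathbf y\in\mathcal C_\Lambda(\mathbf x)$ except with probability $(2m)^M\xi=\epsilon/4$.

Call $\mathbf c\in\mathcal C_\Lambda(\mathbf x)$ misleading if it differs from $\mathbf y$ in at least $\epsilon m/4$ positions and fits the noisy first half at least as well as $\mathbf y$.
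Swap positions $a$ and $m+a$ with probability $1/2$, independently for each $a\le m$.
This preserves the law of the clean sequence and permutes $\mathcal C_\Lambda(\mathbf x)$ accordingly.
Fix the sequence before the swaps, and fix a labeling $\mathbf c$ with $t\ge\epsilon m/4$ disagreements.
Suppose that $t_1$ of them land in the first half.
For $\mathbf c$ to be misleading, at least half of these $t_1$ labels must be flipped.
By the Chernoff bound this has probability at most $\theta^{t_1}$, where $\theta=2\sqrt{\eta(1-\eta)}=\sqrt{1-\beta^2}$.

A pair of positions with one disagreement contributes the factor $(1+\theta)/2$ to $\E\,\theta^{t_1}$.
A pair with two contributes $\theta\le((1+\theta)/2)^2$.
Hence
\[
\E\,\theta^{t_1}\le\Big(\frac{1+\theta}2\Big)^t\le e^{-\beta^2t/4}\le e^{-\beta^2\epsilon m/16}.
\]
By Lemma~\ref{lem:sound} and the choice of $m$, a misleading labeling exists with probability at most $\epsilon/4$.

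If $\mathbf y\in\mathcal C_\Lambda(\mathbf x)$ and no labeling is misleading, then the chosen labeling has fewer than $\epsilon m/4$ errors.
It is independent of the position of the test point, so it errs there with probability at most $\epsilon/4$.
The four contributions add up to $\epsilon$.
\qed
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item For $\mathcal G_\ell$ and $\mathcal R_\ell$ we have $R\le\ell^{c(\gamma)}$.
Both lifelong learners therefore run in polynomial time for each fixed margin, and the number of examples they need from a new task does not depend on $\ell$.
\item In Theorem~\ref{thm:noise}, past tasks supply only $k+1$ examples each, however small $\epsilon$ is.
\item Without noise, Lemmas~\ref{lem:sq} and~\ref{lem:sound} give error at most $k/m+m^M\xi$ from $m-1$ examples of the new task.
The rate of Theorem~\ref{thm:ll} is thus also achieved by a learner that sees past tasks only through statistical queries, which is the model of the lower bounds below.
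\end{enumerate}

\section{Limits of Efficient Kernel Learning}
\label{sec:lim}

\subsection{Finding the kernel}

We first show that the empirical margin error cannot be minimized efficiently over $\mathcal G_\ell$, even on instances covered by Theorem~\ref{thm:main}, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
Fix $0<\gamma'\le2/3$.
Given training sets in $\RR^\ell$, it is NP-hard to distinguish the case in which all of them have margin $2/3$ under a common Gaussian kernel from the case in which no Gaussian kernel gives all of them margin $\gamma'$.
\label{thm:np}
\end{theorem}
\begin{proof}
For every constant $C\ge2$, it is NP-hard to distinguish $2$-colorable $3$-uniform hypergraphs from those that are not $C$-colorable~\cite{DRS}.
Here a coloring must leave no edge monochromatic.
Take $C=\lceil2/\gamma'^2\rceil$ and a positive integer $H$ with $\exp(-H^2\gamma'^2/16)\le\gamma'^2/2$.
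Let the vertices be $1,\dots,\ell$, and let $\mathbf e_1,\dots,\mathbf e_\ell$ be the standard basis.
For each edge $\{a,b,c\}$, taken in an arbitrary order, create the training set
\[
\{(\mathbf e_a+\mathbf e_b,+1),\ (2\mathbf e_c,-1)\}.
\]
Add one more training set, $\{(H\mathbf e_a,+1):1\le a\le\ell\}$.
The sets can be given equal sizes by repeating examples.

Let $w\in\{0,1\}^\ell$ be a proper coloring and $A=3ww^\top$.
For every edge, $w_a+w_b-2w_c$ is a nonzero integer.
In each training set, the unit vectors $y\phi(x)$ therefore take at most two values, whose inner product is at least $-e^{-3}$.
The normalized sum of these values has margin at least $\sqrt{(1-e^{-3})/2}>2/3$.

Conversely, suppose that $K_A$ gives all the sets margin $\gamma'$.
Since $\|\phi(x)-\phi(x')\|^2=2-2K_A(x,x')\le2\|x-x'\|_A^2$, every edge satisfies
\[
\|\mathbf e_a+\mathbf e_b-2\mathbf e_c\|_A\ge\sqrt2\,\gamma' .
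\]
Let $U$ be a maximal set of vertices whose pairwise distances $\|\mathbf e_a-\mathbf e_b\|_A$ exceed $\gamma'/4$.
Color each vertex by a member of $U$ within distance $\gamma'/4$ of it.
A monochromatic edge would have $\|\mathbf e_a+\mathbf e_b-2\mathbf e_c\|_A\le\gamma'$, so the coloring is proper.
The inequality~\eqref{eq:align}, applied to the examples $(H\mathbf e_a,+1)$ with $a\in U$, gives $\gamma'^2|U|^2\le|U|+\gamma'^2|U|^2/2$.
Hence $|U|\le C$.
\qed
\end{proof}

\subsection{Dependence on the margin}

A \emph{statistical query learner} may query any function $f:Z^m\to[-1,1]$ of $m$ examples drawn from one random task.
It then outputs a rule, possibly randomized, that predicts the label of the $m$-th example of a new task from its input and the first $m-1$ examples.
We put no computational restriction on the queries or on the rule.
The learner must succeed for all answers within its tolerance $\tau$, and we may assume that $\tau\le0.01$.
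Answering a query by sampling takes about $1/\tau^2$ tasks.

For comparison, we begin with an environment that consists of a single task.

\begin{proposition}
A task with margin $\gamma$ under a Gaussian kernel is labeled by the sign of a polynomial of degree $O(k\log 2k)$.
It can be learned to error $\epsilon$ by statistical queries, with running time and inverse tolerance $\ell^{O(k\log2k)}\poly(L,1/\epsilon)$.
\label{prop:single}
\end{proposition}
\begin{proof}
Take a set of examples of probability one that has margin $\gamma$.
Start from $f=0$, and add $yK(x,\cdot)$ to $f$ as long as some example $(x,y)$ of this set has $yf(x)\le1$.
After $t$ steps, the norm of $f$ in the feature space satisfies $\gamma t\le\|f\|\le\sqrt{3t}$.
So the process stops after at most $3k$ steps, with $yf(x)>1$ on the whole set.
Approximate each term within $1/(3k)$ by~\eqref{eq:CMV} and clear the denominators.
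This gives the polynomial.
For the second claim, apply Lemma~\ref{lem:sq} to the vector of monomials of $x$, multiplied by $y$ and scaled to be integral.
\qed
\end{proof}

General environments need a larger exponent, even when each task supplies exponentially many examples in $1/\gamma$.

\begin{theorem}
Fix positive integers $s$ and $m\le3^s/10$, and let $\gamma=1/(5s)$.
Suppose that a statistical query learner of tolerance $\tau\ge\ell^{-s^3/8}$ has expected error at most $0.4$ in every environment with margin $\gamma$ under a kernel from $\mathcal G_\ell$.
If $\ell$ is large enough, then it makes at least $e^{\sqrt\ell/5}$ queries.
This holds even if $A$ has rank one and $L=O(\ell\log\ell)$.
\label{thm:sq}
\end{theorem}

The proof rests on two lemmas.
The first is the standard correlation argument~\cite{FGRVX}, adapted to our model.

\begin{lemma}
Let $Q_w$, $w\in W$, be finitely many environments.
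Suppose that $m$ examples of a random task from $Q_w$ can be generated by drawing $\omega\sim\mu_w$ and applying a random map that does not depend on $w$.
Let $\mu_w$ have density $1+\Delta_w$ with respect to a probability measure $\mu_0$, where in $L^2(\mu_0)$
\[
\|\Delta_w\|^2\le\chi\qquad\text{and}\qquad|\ip{\Delta_w}{\Delta_{w'}}|\le\tau^2/2\quad\text{for }w\ne w'.
\]
Suppose also that every rule has error at least $0.44$ when $\omega\sim\mu_0$.
Then a learner of tolerance $\tau$ with expected error at most $0.4$ in every $Q_w$ makes at least $\tau^2|W|/(40\chi)-1$ queries.
\label{lem:corr}
\end{lemma}
\begin{proof}
Averaging over the random map turns a query into a function $f(\omega)$ with $|f|\le1$.
Suppose that $|\ip{f}{\Delta_w}|>\tau$ for $t$ indices $w$.
Summing over them with suitable signs gives
\[
t\tau\le\Big\|\sum\pm\Delta_w\Big\|\le\sqrt{t\chi+t^2\tau^2/2},
\]
so $t\le2\chi/\tau^2$.

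Answer each query by its expectation under $\mu_0$ whenever this answer is valid, and exactly otherwise.
Fix the learner's random choices, and consider the run in which all the answers come from $\mu_0$.
Count the error of its output as one more query.
If the learner makes at most $J$ queries, then for all but $2\chi(J+1)/\tau^2$ indices $w$ this run is the actual one, and its output has error at least $0.43$.
If these exceptions were fewer than $|W|/20$, the expected error for a uniformly random $w$ would be at least $0.95\cdot0.43>0.4$.
\qed
\end{proof}

The second lemma is the source of the exponent $3$.
A distribution on the line needs about $D/2$ atoms to match $D$ Gaussian moments.
We show that a random \emph{vector} can match them while its coordinates form only $O(D^{2/3})$ clusters in every realization.
The proof is in Appendix~\ref{ap:moments}.

\begin{lemma}
Let $s$ and $N\le3^s$ be positive integers, and let $D=s^3$.
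There are disjoint finite sets $\Theta_{+1},\Theta_{-1}\subset\RR$ with the following property.
For all sufficiently small $\rho>0$ and all $\mathbf y\in Y^N$, there is a distribution $\pi_{\mathbf y}$ on $\RR^N$ with bounded density such that:
\begin{enumerate}
\item its moments of total degree at most $D$ are those of $\mathcal N(0,I_N)$;
\item for almost every $u\sim\pi_{\mathbf y}$ there are points $\theta_a\in\Theta_{y_a}$ with $|u_a-\theta_a|\le\rho$ for all $a$, and with at most $24s^2$ distinct values among $\theta_1,\dots,\theta_N$.
\end{enumerate}
\label{lem:moments}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sq}]
Apply Lemma~\ref{lem:moments} with $N=10m$.
We choose $\rho$ below, independently of $\ell$.
For a unit vector $w\in\RR^\ell$, define a distribution $\mu_w$ on tables $\omega=((x_a,y_a))_{a\le N}$ as follows.
Draw $\mathbf y$ uniformly, draw $u\sim\pi_{\mathbf y}$, and set $x_a=u_aw+g_a$, where the $g_a$ are independent standard Gaussian vectors in $w^\perp$.
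Under $\mu_0$, the labels are uniform, the inputs are standard Gaussian in $\RR^\ell$, and all of them are independent.

A table determines a task.
If some coordinate of some $x_a$ exceeds $\ell$ in absolute value, the task is the point mass at $(0,+1)$.
Otherwise we round all coordinates to the nearest multiple of $1/\ell$ and take the uniform distribution on the $N$ rows.
This defines an environment $Q_w$ whose inputs have $O(\ell\log\ell)$ bits.

\emph{Margin.}
Let $d_0$ be the smallest distance between distinct points of $\Theta_{+1}\cup\Theta_{-1}$.
Given $\zeta>0$, choose $\lambda$ with $e^{-\lambda d_0^2/4}\le\zeta$, and then choose a sufficiently small $\rho\le d_0/4$ with $e^{-4\lambda\rho^2}\ge1-\zeta$.
Let $A=\lambda ww^\top$.
For large $\ell$, rounding moves each input by at most $\rho$, so its projection on $w$ stays within $2\rho$ of $\theta_a$.

Let $f$ be the sum of $\pm K_A(\theta w,\cdot)$ over the $d\le24s^2$ distinct points $\theta$ that occur, with the sign $+$ for $\theta\in\Theta_{+1}$ and $-$ for $\theta\in\Theta_{-1}$.
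Then $yf(x)\ge1-d\zeta$ on every rounded row, and $\|f\|^2\le d+d^2\zeta$.
If $\zeta$ is small enough in terms of $s$, then $f/\|f\|$ has margin at least $1/(5s)$.
The point mass has margin $1$.
Thus $Q_w$ has margin $\gamma$ under $K_A$.

\emph{Error under $\mu_0$.}
The point mass is used with probability $o(1)$ as $\ell\to\infty$, and this event depends only on the inputs.
Otherwise, with probability at least $0.9$, the $m$-th example comes from a row that was not drawn before.
Its label is then independent of everything the rule sees.
So every rule has error at least $0.45-o(1)$.

\emph{Correlations.}
Let $\alpha_{\mathbf y}$ be the density of $\pi_{\mathbf y}$ with respect to $\mathcal N(0,I_N)$.
It is bounded, because $\pi_{\mathbf y}$ has bounded density and compact support.
We have $\Delta_w=\alpha_{\mathbf y}(u^w)-1$, where $u^w=(\ip{w}{x_a})_{a\le N}$.
In the orthonormal Hermite basis $(H_\iota)$, the function $\alpha_{\mathbf y}-1$ has only terms of degree $|\iota|>D$.
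Under $\mu_0$, the expectation of $H_\iota(u^w)H_{\iota'}(u^{w'})$ is $\ip{w}{w'}^{|\iota|}$ if $\iota=\iota'$ and zero otherwise.
Consequently,
\[
|\ip{\Delta_w}{\Delta_{w'}}|\le\chi\,|\ip{w}{w'}|^{D+1},
\]
where $\chi=\|\Delta_w\|^2$ depends on neither $w$ nor $\ell$.

Two uniformly random vectors from $\{\pm\ell^{-1/2}\}^\ell$ have $|\ip{w}{w'}|>\ell^{-1/4}$ with probability at most $2e^{-\sqrt\ell/2}$.
By a union bound, there is a set $W$ of $\lfloor e^{\sqrt\ell/4}\rfloor$ unit vectors containing no such pair.
For large $\ell$, the correlations within $W$ are at most $\chi\ell^{-(D+1)/4}\le\tau^2/2$.
Lemma~\ref{lem:corr} now gives at least $\tau^2|W|/(40\chi)-1\ge e^{\sqrt\ell/5}$ queries.
\qed
\end{proof}

\subsection{Margin errors}

Finally, the random noise of Theorem~\ref{thm:noise} cannot be replaced by arbitrary margin errors.

\begin{theorem}
Fix $m$, $\eta\in(0,1)$ and $C>0$.
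Consider environments consisting of a single task that has margin $2/3$ under a kernel from $\mathcal G_\ell$ outside a set of probability at most $\eta$.
If a learner making $J$ statistical queries of tolerance $\tau$ has expected error at most $0.4$ in all of them, then $(J+1)/\tau^2\ge\ell^C$ for all large $\ell$.
\label{thm:agn}
\end{theorem}
\begin{proof}
Choose an integer $t$ so large that $\kappa=\lceil\sqrt{2t\ln(2/\eta)}\,\rceil$ satisfies $t/\kappa>C$.
Put $d=\lfloor\ell^{1/\kappa}\rfloor-1$.
Let $\sigma$ be uniform on $\{-1,1\}^d$, and let $x\in\RR^\ell$ list its multilinear monomials of degree at most $\kappa$, padded with zeros.
For each set $S$ of $t$ coordinates, define a task by $y=\prod_{j\in S}\sigma_j$.

The label is a function of $\sum_{j\in S}\sigma_j$.
By Hoeffding's inequality, this sum lies in $[-\kappa,\kappa]$ with probability at least $1-\eta$, and it takes at most $\kappa+1$ values there.
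Interpolation gives a vector $w$ with $\ip{w}{x}=y$ on this event.
For $A=ww^\top$, the vectors $y\phi(x)$ then take at most two values on the event, with inner product $-e^{-4}$.
This gives margin at least $2/3$.

Apply Lemma~\ref{lem:corr} with $\omega=((\sigma^a,y_a))_{a\le m}$ and with $\mu_0$ uniform, so that every rule has error $1/2$ under $\mu_0$.
Here
\[
1+\Delta_S=\prod_{a=1}^m\Big(1+y_a\prod_{j\in S}\sigma^a_j\Big).
\]
The functions $\Delta_S$ are pairwise orthogonal, and $\|\Delta_S\|^2\le2^m$.
Hence $(J+1)/\tau^2\ge\binom dt/(40\cdot2^m)=\Omega(\ell^{t/\kappa})$.
\qed
\end{proof}

\section{Conclusions}
\label{sec:conc}

The bounds of~\cite{PB} show that many tasks contain enough information to make up for not knowing the kernel.
We have shown that this information can be used in polynomial time at every fixed margin, for Gaussian and radial kernels with an arbitrary unknown metric and for arbitrary input distributions.
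The learner achieves this by carrying a rule that excludes labelings from one task to the next.
Such a rule can be found by convex optimization, although finding a good Gaussian kernel is NP-hard.

The degrees of our polynomials are too large for practical use, and Theorem~\ref{thm:sq} shows that much of this is unavoidable in the worst case for statistical query learners.
Two questions remain open.
For Gaussian kernels we have located the statistical query exponent between $\Omega(\gamma^{-3})$ and $\tilde O(\gamma^{-4})$, but have not determined it.
We also do not know whether an efficient learner can return a kernel from outside the family that gives new tasks a margin depending only on $\gamma$.

\appendix
\section{Proof of lemma~\ref{lem:sq}}
\label{ap:sq}

The support of $v$ is finite, so the system $\ip{\Lambda}{v}\ge1$ over this support is feasible.
By Cramer's rule it has a solution of norm at most $2^{\poly(R,L')}$.
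Let $G$ be the ball of radius $2^{-L'-1}$ around that solution.
Every $\Lambda\in G$ has $\ip{\Lambda}{v}>0$ almost surely.

We use the shallow-cut ellipsoid method~\cite[Section 3.3]{GLS}, started from a ball of radius $2^{\poly(R,L')}$.
It maintains an ellipsoid $\{\Lambda:(\Lambda-c)^\top S^{-1}(\Lambda-c)\le1\}$ containing $G$, with rational $c$ and $S$ of polynomial length.
Given a vector $a\ne0$ such that
\begin{equation}
\ip{a}{\Lambda-c}\ge-\frac{\sqrt{a^\top Sa}}{R+1}\qquad\text{for all }\Lambda\in G,
\label{eq:cut}
\end{equation}
it reduces the volume by a factor $1-1/\poly(R)$.
Because the ellipsoid contains $G$, there can be only $\poly(R,L')$ such steps.
It remains to show that in each step we can either return $c$ or find a vector satisfying~\eqref{eq:cut}.

From the $LDL^\top$ decomposition of $S$, compute a rational matrix $B$ with $S\preceq BB^\top\preceq4S$.
Put $\bar v=B^\top v/\|B^\top v\|_\infty$.
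The event $\ip{c}{v}\le0$ is covered by the $2R$ events
\[
\{\ip{c}{v}\le0,\ \bar v_j=\sigma\},\qquad 1\le j\le R,\quad\sigma=\pm1 .
\]
Query their probabilities.
The tolerance is at most $\xi/(8R)$.
If all the answers are at most $3\xi/(8R)$, then $Pr\{\ip{c}{v}\le0\}\le\xi$ and we return $c$.

Otherwise we have found an event $\mathcal E$ in this list with probability at least $\xi/(4R)$.
Let $g=\E[\mathbf 1_{\mathcal E}\bar v]$.
One coordinate of $g$ equals $\pm Pr(\mathcal E)$, so $\|g\|\ge\xi/(4R)$.
Querying all the coordinates gives a vector $\hat g$ with
\[
\|\hat g-g\|\le\frac{\xi\sqrt R}{20R^3}\le\frac{\|g\|}{2R+3}.
\]
Hence $\hat g\ne0$ and $\|\hat g-g\|\le\|\hat g\|/(2R+2)$.

Every $\Lambda\in G$ can be written as $c+Bu$ with $\|u\|\le1$.
On $\mathcal E$ we have $\ip{u}{B^\top v}=\ip{\Lambda}{v}-\ip{c}{v}>0$, so $\ip{u}{g}\ge0$.
For $a=(B^\top)^{-1}\hat g$ it follows that
\[
\ip{a}{\Lambda-c}=\ip{\hat g}{u}\ge-\frac{\|\hat g\|}{2R+2}.
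\]
Since $\|\hat g\|^2=a^\top BB^\top a\le4a^\top Sa$, this gives~\eqref{eq:cut}.
\qed

\section{Proof of lemma~\ref{lem:moments}}
\label{ap:moments}

We construct a product measure with the right moments, show that it rarely has too many clusters, and then remove that rare event without changing the moments.

\emph{The product measure.}
Let $He_J$ be the Hermite polynomial of degree $J$ for the standard Gaussian measure.
We use three classical facts~\cite{Szego}.
First, the $J$ real zeros of $He_J$ carry positive weights that reproduce the Gaussian moments up to degree $2J-1$.
Second, $He_J$ and $He_{J+1}$ have no common zero.
Third, consecutive zeros of $He_J$ are at least $\pi/\sqrt{J+1/2}$ apart.
The last fact is Sturm's comparison theorem for $\psi(t)=e^{-t^2/4}He_J(t)$, which solves $\psi''+(J+1/2-t^2/4)\psi=0$.

Let $\Theta_{+1}$ and $\Theta_{-1}$ be the zeros of $He_J$ for $J=4D+1$ and $J=4D+2$, respectively.
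Replace each zero $\theta$ by the uniform distribution on $[\theta-\rho,\theta+\rho]$, and solve for the weights that match the Gaussian moments of degrees $0,\dots,J-1$.
As $\rho\to0$, the matrix of this linear system tends to an invertible Vandermonde matrix, and its solution tends to the positive weights above.
For all sufficiently small $\rho\le1$ we thus obtain probability measures $\nu_{+1}$ and $\nu_{-1}$ with bounded densities.
The product $\nu=\nu_{y_1}\times\dots\times\nu_{y_N}$ agrees with $\mathcal N(0,I_N)$ on all polynomials of degree at most $4D$.

\emph{Counting clusters.}
Put $t_0=\sqrt{18s}$.
Markov's inequality for the moment of degree $2s\le4D$ gives
\[
\nu\{|u_a|>t_0\}\le(2s)^s/(18s)^s=9^{-s}.
\]
Let $\mathcal B$ be the event that at least $4s^2$ coordinates exceed $t_0$ in absolute value.
Since $N\le3^s$,
\begin{equation}
\nu(\mathcal B)\le(N9^{-s})^{4s^2}\le81^{-D}.
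\label{eq:rare}
\end{equation}
The number of points of either set $\Theta_{\pm1}$ in $[-t_0-1,t_0+1]$ is at most
\[
1+\frac2\pi\big(\sqrt{18s}+1\big)\sqrt{4s^3+5/2}\le10s^2 .
\]
Outside $\mathcal B$, therefore, at most $20s^2+4s^2$ points of $\Theta_{+1}\cup\Theta_{-1}$ occur.

\emph{Removing the rare event.}
Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most $D$ on $\RR^N$.
Consider the convex cone of functionals $F\mapsto\E_\nu[\varphi F]$ on $\mathcal P$, where $\varphi\ge0$ is bounded, measurable and zero on $\mathcal B$.
If this cone contains the functional $\E_\nu$, then the corresponding measure $\pi_{\mathbf y}=\varphi\,\nu$ has all the required properties.

Suppose that it does not.
By separation in finite dimensions, there is a nonzero $F\in\mathcal P$ with $\E_\nu F\le0\le\E_\nu[\varphi F]$ for all such $\varphi$.
Then $F\ge0$ almost everywhere outside $\mathcal B$.
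Taking norms with respect to $\nu$, and using the Cauchy--Schwarz inequality and~\eqref{eq:rare}, we get
\[
\|F\|_1=\E_\nu F+2\,\E_\nu\max(-F,0)\le2\sqrt{\nu(\mathcal B)}\,\|F\|_2\le2\cdot9^{-D}\|F\|_2 .
\]
On the other hand, $\|F\|_2$ and $\|F\|_4$ equal the corresponding Gaussian norms, because $\nu$ matches the moments up to degree $4D$.
In particular $\|F\|_2>0$, and Gaussian hypercontractivity~\cite{OD} gives $\|F\|_4\le3^{D/2}\|F\|_2$.
By H\"older's inequality,
\[
\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge3^{-D}\|F\|_2 .
\]
The two bounds imply $3^D\le2$, which is a contradiction.
\qed
\end{document}
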